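\documentclass{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{Pb}{Problem}
\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A row and column proof for the test of relative dependency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem behind the relative dependency test of Bounliphone, Gretton, Tenenhaus and Blaschko: two unbiased estimates of the Hilbert-Schmidt Independence Criterion (HSIC), computed on one sample, are jointly asymptotically normal. Only the original second moment conditions are assumed. We write the sample in a square and compare its rows with its columns. This identifies the limiting variance and reduces the theorem to the ordinary central limit theorem, without a Hoeffding decomposition, a variance formula for U-statistics, or a limit theorem in Hilbert space. The same tools show that the covariance estimate is consistent and that the test is more efficient than sample splitting. An example shows that the last conclusion needs a nondegeneracy condition, which the original proof also uses.
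\end{abstract}

\section{Introduction}

Kernel measures of dependence apply to nonlinear relations and to structured data, and HSIC \citep{Gretton05,Gretton08} is among the most widely used. When a source variable depends on each of two targets, one may ask which dependence is the stronger. \citet{Bounliphone15} answer this question with a test based on the difference of two HSIC estimates. Their main result (their Theorem~4) is the joint normal limit of these estimates. From it they obtain the threshold of the test, and deduce that the test is more efficient than one which gives half of the sample to each target (their Theorem~6).

We prove both results from first principles. An average of HSIC estimates over disjoint blocks of fixed size is a mean of independent variables, so it is asymptotically normal. By symmetry, its mean squared distance from the full estimate equals the difference of their variances. It is therefore enough to find a block size whose variance per observation is nearly minimal. A comparison of the rows and columns of a square supplies one: squaring the block size at least halves the excess variance.

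The original proof, like that in the extended version \citep{Bounliphone16}, cites the limit theorem for U-statistics of \citet[Theorem~7.1]{Hoeffding48}. The standard proof of that theorem projects the statistic onto sums of functions of one observation. It then controls the remainder by counting pairs of index sets according to their overlap \citep{Serfling80,vdV98}. Recent treatments of HSIC still rely on this projection \citep{Dette26}. A second route writes the biased estimate as a squared norm and applies a central limit theorem in Hilbert space \citep[e.g.][]{Diz26}. It requires moments of the feature maps, and a further step to reach the unbiased estimate. In our proof there is no projected statistic or remainder kernel to construct, and no overlaps of two or more indices to count or bound. Its only combinatorial fact is that a given one of $b$ points lies in a fraction $4/b$ of their quadruples. The projection proof does give a better rate for the remainder, but neither theorem needs a rate.

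Several ingredients are classical. Lemma~\ref{lem:pyth} is the basic identity for incomplete U-statistics \citep{Blom76}, a form of the symmetrization argument of \citet{Halmos46}. Index sets meeting in at most one point are also familiar from that theory \citep{Brown78}. Disjoint blocks were used by \citet{Hoeffding63} for tail bounds, and by \citet{Zaremba13} and \citet{Zhang18} for fast kernel tests. Fixing a block size and letting it grow afterwards is a standard device for dependent variables \citep[e.g.][]{Newman80}. The statement of Lemma~\ref{lem:grid} is contained in \citet{Hoeffding48}, and the variance estimate and its consistency go back to \citet{Sen60}. What we have not seen elsewhere is the row and column proof of Lemma~\ref{lem:grid}, and the resulting proof of the limit theorem.

\section{Definitions and description of the statistics}

Let $S_i=(x_i,y_i,z_i)$, $i\ge1$, be i.i.d.\ with law $P$. Let $k,l,d$ be measurable kernels on the three domains, with separable reproducing kernel Hilbert spaces $\mathcal F,\mathcal G,\mathcal H$. Write $k_{ij}=k(x_i,x_j)$, $l_{ij}=l(y_i,y_j)$ and $d_{ij}=d(z_i,z_j)$.

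If $f$ is a symmetric function of $p$ observations and $I$ is a set of $p$ indices, $f_I$ denotes the value of $f$ at $(S_i)_{i\in I}$. The U-statistic $U_A(f)$ is the mean of $f_I$ over all $p$-subsets $I$ of $A$, and $U_m(f)=U_{\{1,\dots,m\}}(f)$. We take $p=4$ unless stated otherwise.

\begin{Def}[\citealp{Gretton05,Song12}]
With sums over the $24$ orderings $(s,t,u,v)$ of $I$, let
\begin{equation}\label{eq:kernels}
h_I=\frac1{24}\sum k_{st}(l_{st}+l_{uv}-2l_{su}),\qquad
g_I=\frac1{24}\sum k_{st}(d_{st}+d_{uv}-2d_{su}).
\end{equation}
The unbiased HSIC estimates are $HSIC_m^{XY}=U_m(h)$ and $HSIC_m^{XZ}=U_m(g)$. Their means are the population values
\[
\theta_{XY}=\E h=HSIC(\mathcal F,\mathcal G,P_{xy}),\qquad
\theta_{XZ}=\E g=HSIC(\mathcal F,\mathcal H,P_{xz}).
\]
\end{Def}

\begin{Pb}[\citealp{Bounliphone15}]\label{pb}
Suppose that $\theta_{XY},\theta_{XZ}>0$, and put $\Delta=\theta_{XY}-\theta_{XZ}$. Test $\Delta\le0$ against $\Delta>0$ at level $\alpha$.
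\end{Pb}

For $\E f^2<\infty$, define
\[
\bar f(s)=\E f(s,S_2,S_3,S_4),\qquad \sigma^2(f)=16\Var\bar f(S_1).
\]
Since $f_I$ and $f_J$ are independent once their common observations are fixed,
\begin{equation}\label{eq:cov}
\Cov(f_I,f_J)=
\begin{cases}
0 & \text{if } I\cap J=\emptyset,\\
\sigma^2(f)/16 & \text{if } |I\cap J|=1.
\end{cases}
\end{equation}
Let $V_i(f)$ be the mean of $f_I$ over the quadruples $I\subseteq\{1,\dots,m\}$ that contain $i$. The empirical counterpart of $\sigma^2(f)$ is
\[
\hat\sigma^2(f)=16\Big(\frac1m\sum_{i=1}^mV_i(f)^2-U_m(f)^2\Big).
\]
It is nonnegative because $U_m(f)$ is the mean of the $V_i(f)$.

Let $\Sigma$ and $\hat\Sigma$ be the symmetric matrices of the quadratic forms $a\mapsto\sigma^2(a_1h+a_2g)$ and $a\mapsto\hat\sigma^2(a_1h+a_2g)$. Thus $\Sigma$ has diagonal entries $\sigma_{XY}^2=\sigma^2(h)$ and $\sigma_{XZ}^2=\sigma^2(g)$, and the off-diagonal entries of the two matrices are
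\begin{align*}
\sigma_{XYXZ}&=16\big(\E[\bar h(S_1)\bar g(S_1)]-\theta_{XY}\theta_{XZ}\big),\\
\hat\sigma_{XYXZ}&=16\big(R_{XYXZ}-HSIC_m^{XY}HSIC_m^{XZ}\big),
\end{align*}
where $R_{XYXZ}=m^{-1}\sum_iV_i(h)V_i(g)$.\footnote{We correct two misprints in \citet{Bounliphone15}. Their formula for $\sigma_{XY}^2$ lacks the square on the population HSIC. Their displayed $R_{XYXZ}$ has an inner sum of products, where a product of sums is meant, as in their matrix formula. Also, their $\hat\sigma_{XYXZ}$ carries an extra factor $1/m$, so it refers to the statistics before scaling by $\sqrt m$.}

\section{The test of relative dependence}

We first prove the joint limit theorem and derive the test from it. We then recall the test based on sample splitting, and compare the two.

\subsection{Joint asymptotic distribution from rows and columns}

\begin{Thm}[Joint asymptotic distribution of HSIC]\label{thm:joint}
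If $\E h^2<\infty$ and $\E g^2<\infty$, then
\[
\sqrt m\begin{pmatrix}HSIC_m^{XY}-\theta_{XY}\\ HSIC_m^{XZ}-\theta_{XZ}\end{pmatrix}
\overset{d}{\longrightarrow}\mathcal N(0,\Sigma),
\]
and $\hat\Sigma\to\Sigma$ in probability. The matrix $\Sigma$ may be singular.
\end{Thm}

The proof uses two lemmas. Fix a symmetric $f$ with $\E f^2<\infty$, and drop it from the notation $U_m$, $V_i$, $\sigma^2$, $\hat\sigma^2$. The first lemma holds for every order $p$.

\begin{Lem}\label{lem:pyth}
Let $B=\sum_I\lambda_If_I$, where $I$ runs over the $p$-subsets of $\{1,\dots,m\}$ and the constants $\lambda_I$ sum to $1$. Then
\[
\E(B-U_m)^2=\Var B-\Var U_m .
\]
In particular, $\Var U_m\le\Var B$.
\end{Lem}
\begin{proof}
By symmetry, $\Cov(f_I,U_m)$ is the same for all $I$. Hence $\Cov(B,U_m)$ does not depend on the weights, and equal weights show that it is $\Var U_m$. Now expand $\E(B-U_m)^2=\Var(B-U_m)$.
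\end{proof}

\begin{Lem}[Rows and columns]\label{lem:grid}
Let $v_b=b\Var U_b$ for $b\ge4$. Then $\inf_bv_b=\sigma^2$.
\end{Lem}
\begin{proof}
Write $b^2$ observations in a square. Let $B_{\rm row}$ be the mean of the U-statistics of the $b$ rows, and $B_{\rm col}$ the same for the columns. Each has variance $v_b/b^2$. A row and a column meet in one cell, which lies in a fraction $4/b$ of the quadruples of either. By Eq.~\eqref{eq:cov}, their U-statistics have covariance $(4/b)^2\sigma^2/16=\sigma^2/b^2$. This is then also $\Cov(B_{\rm row},B_{\rm col})$, so
\[
b^2\Var\frac{B_{\rm row}\pm B_{\rm col}}2=\frac{v_b\pm\sigma^2}2 .
\]
The minus sign gives $v_b\ge\sigma^2$. The plus sign and Lemma~\ref{lem:pyth} give $v_{b^2}\le(v_b+\sigma^2)/2$, that is,
\begin{equation}\label{eq:halve}
v_{b^2}-\sigma^2\le\tfrac12(v_b-\sigma^2).
\end{equation}
Repeated squaring of $b$ sends the excess to zero.
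\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Let $\theta=\E f$ and $\varepsilon>0$. Choose $b$ with $v_b\le\sigma^2+\varepsilon$, and let $B$ be the mean of the U-statistics of $n=\lfloor m/b\rfloor$ disjoint blocks of size $b$. These are i.i.d., so $\sqrt m(B-\theta)\to\mathcal N(0,v_b)$ in distribution by the central limit theorem. By the two lemmas,
\[
m\,\E(B-U_m)^2=\frac m{nb}\,v_b-v_m\le\frac m{nb}\,v_b-\sigma^2\le\varepsilon+o(1).
\]
Since $|e^{\mathrm is}-e^{\mathrm it}|\le|s-t|$, it follows that for every real $\omega$,
\[
\limsup_{m\to\infty}\big|\E e^{\mathrm i\omega\sqrt m(U_m-\theta)}-e^{-\omega^2\sigma^2/2}\big|
\le|\omega|\sqrt\varepsilon+\omega^2\varepsilon/2 .
\]
As $\varepsilon$ is arbitrary, $\sqrt m(U_m-\theta)\to\mathcal N(0,\sigma^2)$. Taking $f=a_1h+a_2g$ for all $a\in\mathbb R^2$ gives the joint limit.

It remains to treat the estimate. Given $S_i$, the variable $V_i$ is a U-statistic of order $3$ in the other observations, with mean $\bar f(S_i)$. Apply Lemma~\ref{lem:pyth} conditionally, with a mean over disjoint triples as $B$, to get
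\[
\E\big(V_i-\bar f(S_i)\big)^2\le\frac{\E f^2}{\lfloor(m-1)/3\rfloor}.
\]
By the triangle inequality in $\mathbb R^m$, the root mean squares of $(V_i)_{i\le m}$ and $(\bar f(S_i))_{i\le m}$ therefore differ by $o_P(1)$. The law of large numbers gives $m^{-1}\sum_iV_i^2\to\E\bar f(S_1)^2$ in probability. Since also $U_m\to\theta$, we have $\hat\sigma^2\to\sigma^2$. The choices $f=h$, $g$ and $h+g$ give $\hat\Sigma\to\Sigma$.
\end{proof}

We can now calibrate the test for Problem~\ref{pb}. Let $\Phi$ be the standard normal distribution function, let $c_\alpha=\Phi^{-1}(1-\alpha)$, and put
\[
D_m=U_m(h-g),\qquad
\sigma_\pm^2=\sigma^2(h\pm g)=\sigma_{XY}^2+\sigma_{XZ}^2\pm2\sigma_{XYXZ}.
\]
The \emph{dependent test} rejects when $\sqrt mD_m>c_\alpha\hat\sigma(h-g)$. Suppose that $\sigma_->0$. By Theorem~\ref{thm:joint} and Slutsky's lemma, $\sqrt m(D_m-\Delta)-c_\alpha\hat\sigma(h-g)$ tends in distribution to $\mathcal N(-c_\alpha\sigma_-,\sigma_-^2)$. Distribution functions converge uniformly when the limit is continuous, so the probability of rejection is
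\begin{equation}\label{eq:powdep}
\Phi\big(\sqrt m\,\Delta/\sigma_--c_\alpha\big)+o(1).
\end{equation}
The test thus has asymptotic level $\alpha$ and is consistent.

\subsection{The test via uncorrelated HSICs}

Let $m=2n$, and give one half of the sample to each target:
\[
D_m'=U_{\{1,\dots,n\}}(h)-U_{\{n+1,\dots,m\}}(g).
\]
The two terms are independent, so Theorem~\ref{thm:joint} gives $\sqrt m(D_m'-\Delta)\to\mathcal N(0,\tau^2)$, where
\begin{equation}\label{eq:parallelogram}
\tau^2=2\sigma_{XY}^2+2\sigma_{XZ}^2=\sigma_-^2+\sigma_+^2 .
\end{equation}
The \emph{independent test} rejects when $\sqrt mD_m'>c_\alpha\hat\tau$. Here $\hat\tau^2=2\hat\sigma^2(h)+2\hat\sigma^2(g)$, with each estimate computed on its own half. As above, the probability of rejection is
\begin{equation}\label{eq:powind}
\Phi\big(\sqrt m\,\Delta/\tau-c_\alpha\big)+o(1).
\end{equation}

\subsection{The dependent test is more efficient}

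\begin{Thm}\label{thm:are}
If $\sigma_->0$, the asymptotic relative efficiency (ARE) of the two tests is
\[
1+\sigma_+^2/\sigma_-^2 .
\]
In particular, it is greater than $1$ whenever $\Sigma$ is positive definite.
\end{Thm}

\begin{remark}\label{rem:are}
The ARE is the limiting ratio $m'/m$ of the sample sizes at which the independent test and the dependent test have equal power. \citet{Bounliphone15} compare the normal approximations to the power at a fixed $P$, and invoke positive definiteness of $\Sigma$ in their Lemma~1. We prove the theorem in that sense and also in Pitman's sense, which concerns the actual powers.

For the latter, take laws $P_\nu$ with $\Delta_\nu>0$, $\Delta_\nu\to0$ and $\Sigma_\nu\to\Sigma$, under which $h^2+g^2$ is uniformly integrable. The last condition is automatic for bounded kernels. The sample sizes $m_\nu,m_\nu'\to\infty$ are chosen so that both powers tend to the same $\beta\in(\alpha,1)$. Neither sense compares exact error probabilities at a fixed alternative, which is a question of large deviations.
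\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:are}]
For $\Delta>0$, the leading term of Eq.~\eqref{eq:powdep} at size $m$ equals that of Eq.~\eqref{eq:powind} at size $m'$ exactly when $m'/m=\tau^2/\sigma_-^2$. By Eq.~\eqref{eq:parallelogram}, this is the stated value.

For Pitman's sense we use Lindeberg's theorem and the weak law for arrays, in the following form. Suppose that $W_{\nu1},\dots,W_{\nu n_\nu}$ are i.i.d.\ for each $\nu$, that $n_\nu\to\infty$, and that the $W_{\nu1}^2$ are uniformly integrable. Then $n_\nu^{-1}\sum_jW_{\nu j}^2-\E W_{\nu1}^2\to0$ in probability. If moreover $\Var W_{\nu1}\to s^2$, then $n_\nu^{-1/2}\sum_j(W_{\nu j}-\E W_{\nu j})\to\mathcal N(0,s^2)$.

By Eq.~\eqref{eq:halve}, the block size $b=4^{2^j}$ satisfies $v_b-\sigma^2\le2^{-j}v_4\le2^{2-j}\E f^2$. So for each $\varepsilon$, one block size serves all $P_\nu$. By Jensen's inequality, $U_b^2$ and $\bar f(S_1)^2$ are uniformly integrable. The proof of Theorem~\ref{thm:joint} therefore applies along $P_\nu$, using the array theorems on subsequences where the bounded quantity $v_b$ converges. Hence Eqs.~\eqref{eq:powdep} and~\eqref{eq:powind} hold with $\Delta_\nu$ in place of $\Delta$. The two powers tend to $\beta$ exactly when $\sqrt{m_\nu}\,\Delta_\nu/\sigma_-$ and $\sqrt{m_\nu'}\,\Delta_\nu/\tau$ both tend to $c_\alpha+\Phi^{-1}(\beta)>0$. Dividing gives $m_\nu'/m_\nu\to\tau^2/\sigma_-^2$.
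\end{proof}

The variances themselves can be compared at each sample size, with no condition on $\Sigma$.

\begin{Prop}[Lower variance]\label{prop:var}
In Problem~\ref{pb}, suppose that $\E h^2<\infty$ and $\E g^2<\infty$. Then $\Var D_m<\Var D_m'$ for every $m=2n\ge8$.
\end{Prop}
\begin{proof}
By independence and the parallelogram law,
\[
\Var D_m'=\tfrac12\Var U_n(h-g)+\tfrac12\Var U_n(h+g).
\]
The first term is at least $\Var D_m$, by Lemma~\ref{lem:pyth} with the two halves as blocks. It remains to show that $U_n(h+g)$ is not almost surely constant. By Eq.~\eqref{eq:kernels}, it is a continuous function of the $n$ vectors $(k(x_i,\cdot),l(y_i,\cdot),d(z_i,\cdot))$ in $\mathcal F\oplus\mathcal G\oplus\mathcal H$, and it vanishes when they coincide. This space is separable, so their common law has a support point. Any ball about that point contains all $n$ vectors with positive probability. Thus $U_n(h+g)$ falls in every neighborhood of $0$ with positive probability, while its mean $\theta_{XY}+\theta_{XZ}$ is positive.
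\end{proof}

\section{Generalizing to any number of HSIC statistics}

Suppose that each observation has several components, and that $h^{(1)},\dots,h^{(r)}$ are square integrable functions of the form \eqref{eq:kernels}, one for each pair of components of interest. The proof of Theorem~\ref{thm:joint} applies as written to $f=\sum_ja_jh^{(j)}$, so the $r$ estimates are jointly asymptotically normal. To test $\sum_ja_j\E h^{(j)}\le0$, reject when $\sqrt m\,U_m(f)>c_\alpha\hat\sigma(f)$. If $\sigma(f)>0$, this test is consistent and has asymptotic level $\alpha$. The successive rotations in Algorithm~1 of \citet{Bounliphone15} are not needed.

\section{A synthetic example}

Theorem~6 of \citet{Bounliphone15} is stated without the positive definiteness used in its proof. The following example shows that some such condition is necessary. Let $x$ and $\xi$ be independent uniform signs, let $1<\gamma\le2$, and put
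\[
y=\gamma x+\xi/\gamma,\qquad z=x-\xi .
\]
Take all three kernels to be linear on $[-3,3]$, so that they are bounded. The summand of $h$ in Eq.~\eqref{eq:kernels} is then $x_sx_t(y_sy_t+y_uy_v-2y_sy_u)$. Since $x$ and $y$ are centered, the last two terms have mean zero given any one observation. In the first term, the given observation occupies position $s$ or $t$ in half of the orderings. As $\E[xy]=\gamma$ and $\E[xz]=1$, this calculation and the same one for $g$ yield
\[
\bar h=\tfrac12(\gamma xy+\gamma^2)=\gamma^2+\tfrac12x\xi,\qquad
\bar g=\tfrac12(xz+1)=1-\tfrac12x\xi .
\]
Hence $\theta_{XY}=\gamma^2>1=\theta_{XZ}$, while $\sigma_-^2=16$ and $\sigma_+^2=0$. The ARE is exactly $1$ in both senses of Remark~\ref{rem:are}, the second along $\gamma\downarrow1$. The gain in Proposition~\ref{prop:var} is still strict here, but it does not affect the limiting distribution.

\section{Conclusions}

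We have derived the joint asymptotic distribution of HSIC estimates, under second moments alone, from one symmetry identity, one comparison of rows with columns, and the ordinary central limit theorem. The same identity gives the consistency of the covariance estimate and the variance reduction at finite sample sizes. When $\sigma_->0$, the efficiency of the dependent test relative to sample splitting is $1+\sigma_+^2/\sigma_-^2$, which exceeds $1$ exactly when $\sigma_+>0$.

\end{document}
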